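# A Short Proof of the Convergence Bounds for Randomized Kaczmarz-type Methods on Doubly Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan and Wu recently studied five randomized solvers on a linear system whose matrix and right-hand side are both noisy: the Kaczmarz (RK), extended Kaczmarz (REK), block Kaczmarz (RBK), double block Kaczmarz (RDBK) and sketch-and-project methods. They showed that each approaches a ball around the smallest norm least squares solution of the noiseless system. Their result consists of six bounds with six separate proofs. We derive all six, with the same hypotheses and constants, from one elementary lemma on random projectors. The lemma treats the norm of the expected error and the mean square error together, and leaves one vector to estimate for each bound. The argument also gives a smaller horizon for RDBK and a nonincreasing bound for REK.

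**Key words.** Doubly noisy linear system, randomized Kaczmarz method, extended and block Kaczmarz methods, sketch-and-project method.

**MSC codes.** 65F10, 65F20

## 1. Introduction

Kaczmarz-type methods solve a large, possibly inconsistent, linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

by using a few equations at a time. Let $\{\tau_1,\dots,\tau_p\}$ partition the rows. At step $k$, the RBK method [9] draws a block $\tau$, here with probability $\|A_\tau\|_F^2/\|A\|_F^2$, and sets

$$x_k=x_{k-1}+A_\tau^\dagger(b_\tau-A_\tau x_{k-1}). \tag{1.2}$$

The RK method [12] is the case in which every block is a single row.

The extended methods also draw a block $\nu$ from a partition of the columns, with probability $\|A_\nu\|_F^2/\|A\|_F^2$, and maintain

$$z_0=b,\qquad z_k=(I-A_\nu A_\nu^\dagger)z_{k-1}. \tag{1.3}$$

The RDBK method [10] performs (1.2) with $b-z_k$ in place of $b$. The REK method [13] uses single rows and columns, and performs (1.2) with $b-z_{k-1}$ in place of $b$.

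The sketch-and-project method [6] fixes a symmetric positive definite matrix $B$, draws a random matrix $S_k$, and sets

$$x_k=x_{k-1}+B^{-1}A^\top S_k(S_k^\top AB^{-1}A^\top S_k)^\dagger S_k^\top(b-Ax_{k-1}). \tag{1.4}$$

In every method, the draws made at different steps are independent and identically distributed.

When the data are measured, these methods are run on a *doubly noisy* system

$$\widetilde Ax=\tilde b,\qquad \widetilde A=A+E\neq O,\quad \tilde b=b+f, \tag{1.5}$$

and produce iterates $\tilde x_k$ and $\tilde z_k$. The question is how far $\tilde x_k$ lies from $x_{LS}=A^\dagger b$. For RK, this was studied in [8, 13] when $E=O$ and in [1, 2] for general $E$. The main result of Gan and Wu [4] answers it for all five methods, from any initial point, with neither system assumed consistent. It is stated in six parts, as Theorems 4.2, 4.4, 4.6, 4.7, 5.2 and 5.4 of [4].

This paper gives a simpler proof of the whole result.

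- We prove one lemma that covers all five methods and both measures of the error. It replaces the six error recursions and the two auxiliary lemmas of [4].
- We recover each of the six bounds by estimating one vector. No earlier convergence result is used.
- As by-products, we reduce the horizon for RDBK and give a bound for REK with no initial increase, which is asked for at the end of [4].

Table 1 lists the notation. Unmarked norms, inner products and orthogonality refer to $\langle u,v\rangle=u^\top Bv$, with $B=I$ for the four Kaczmarz methods. We use the convention $0^0=1$.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $\mathcal R(M)$, $\mathcal N(M)$, $M^\dagger$ | range, null space and Moore–Penrose inverse |
| $\sigma_{\min}(M)$, $\sigma_{\max}(M)$ | smallest nonzero and largest singular values |
| $v_{\mathcal U}$ | orthogonal projection of $v$ onto a subspace $\mathcal U$ |
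| $x_{LS}$, $\tilde x_{LS}$ | $A^\dagger b$ and $\widetilde A^\dagger\tilde b$ |
| $e_k$, $d$ | $\tilde x_k-x_{LS}$ and $\tilde x_{LS}-x_{LS}$ |
| $r$, $\tilde r$ | $\tilde b-\widetilde Ax_{LS}$ and $\tilde b-\widetilde A\tilde x_{LS}$; note that $\widetilde A^\top\tilde r=0$ |
| $\alpha$ | $1-\sigma_{\min}^2(\widetilde A)/\Vert\widetilde A\Vert_F^2$ |
| $C_k$ | the column projector $\widetilde A_\nu\widetilde A_\nu^\dagger$ drawn at step $k$ |

Section 2 reviews the closest earlier work, and Section 3 proves the lemma. Section 4 deduces the four Kaczmarz bounds and Section 5 the two sketch-and-project bounds, which completes the proof. Section 6 contains the by-products.

## 2. Summary of earlier work on noisy linear systems

The two theorems in this section are quoted only for comparison. Bergou et al. analyzed RK around an arbitrary reference point, separating the part of the iterate that never moves.

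**Theorem 2.1** ([2, Theorem 5]). *For RK applied to (1.5) and any $\tilde x_0,x_*\in\mathbb R^n$,*

$$\mathbb E\big\|\tilde x_k-(\tilde x_0)_{\mathcal N(\widetilde A)}-(x_*)_{\mathcal R(\widetilde A^\top)}\big\|^2\le\alpha^k\big\|(\tilde x_0-x_*)_{\mathcal R(\widetilde A^\top)}\big\|^2+\frac{\|\widetilde Ax_*-\tilde b\|^2}{\sigma_{\min}^2(\widetilde A)}.$$

They treat the mean by a separate argument along singular vectors [2, Theorem 7 and Corollary 2]. Du, Si and Sun computed the mean for an extended method. With single rows, single columns and unit step size, their result is as follows.

**Theorem 2.2** ([3, Theorem 2]). *Apply to (1.5) the variant of REK that uses $\tilde z_k$ in place of $\tilde z_{k-1}$. If $\tilde x_0\in\mathcal R(\widetilde A^\top)$, then*

$$\|\mathbb E\tilde x_k-\tilde x_{LS}\|\le\alpha^k\Big(\|\tilde x_0-\tilde x_{LS}\|+k\frac{\|\widetilde A^\top\tilde b\|}{\|\widetilde A\|_F^2}\Big).$$

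For block methods, Goldshlager, Hu and Lin [5] center the iteration at a weighted least squares solution, so that its additive term has mean zero. For consistent systems, Loizou and Richtárik [7] analyze sketch-and-project with an additive error at each step.

**Remark 2.3.** Several ingredients of our proof are known.

- The Pythagorean splitting of a noisy step appears in [8, 9, 13].
- The expected projector is used to control both error measures in [6, 11].
- The free reference point and the fixed null component are used in [2].
- Our calculation for REK is essentially that of [3], and the recursion for $\tilde z_k-\tilde r$ appears in [13] and [10, Lemma 2].

What is new is the reduction of all six bounds to a single statement, Lemma 3.1. Its additive term may be biased, may vary with $k$, and may depend on the past. The extended methods therefore need no convergence analysis of their own, and the block methods need no weighted solution.

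## 3. One estimate for both measures of the error

Each step of each method erases the component of the error in a random subspace and puts another vector of that subspace in its place. The following lemma uses nothing more.

**Lemma 3.1.** *Let $P_1,P_2,\dots$ be random orthogonal projectors with a common mean $G\ne O$, and let $\lambda_r$ be the smallest nonzero eigenvalue of $G$. Let $y_0$ be fixed and let*

$$y_k=(I-P_k)y_{k-1}+u_k,\qquad u_k\in\mathcal R(P_k), \tag{3.1}$$

*where $\mathbb E\|u_k\|^2<\infty$ and $P_k$ is independent of $y_{k-1}$. Let $\Phi(v)$ denote either $\|\mathbb Ev\|$ or $\mathbb E\|v\|^2$. Then $0<\lambda_r\le1$ and*

$$\Phi(y_k)\le(1-\lambda_r)^k\,\Phi\big((y_0)_{\mathcal R(G)}\big)+\Phi\big((y_0)_{\mathcal N(G)}\big)+\sum_{j=1}^k(1-\lambda_r)^{k-j}\,\Phi(u_j).$$

*Proof.* The matrix $G$ is self-adjoint, and $\langle v,Gv\rangle=\mathbb E\|P_kv\|^2$ for every fixed $v$. Hence its eigenvalues lie in $[0,1]$. Letting $v$ run through a basis of $\mathcal N(G)$ shows that, almost surely, $P_k$ vanishes on $\mathcal N(G)$, and so $\mathcal R(P_k)\subseteq\mathcal N(G)^\perp=\mathcal R(G)$. Therefore

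$$y_k=(y_0)_{\mathcal N(G)}+v_k,\qquad v_0=(y_0)_{\mathcal R(G)},\qquad v_k=(I-P_k)v_{k-1}+u_k\in\mathcal R(G).$$

In each of these two sums the summands are orthogonal. On such sums $\Phi$ is subadditive, by the triangle inequality in one case and by Pythagoras' theorem in the other. Independence gives

$$\begin{aligned}
\|\mathbb E(I-P_k)v_{k-1}\|&=\|(I-G)\mathbb Ev_{k-1}\|\le(1-\lambda_r)\|\mathbb Ev_{k-1}\|,\\
\mathbb E\|(I-P_k)v_{k-1}\|^2&=\mathbb E\langle v_{k-1},(I-G)v_{k-1}\rangle\le(1-\lambda_r)\mathbb E\|v_{k-1}\|^2.
\end{aligned}$$

Thus $\Phi(y_k)\le\Phi((y_0)_{\mathcal N(G)})+\Phi(v_k)$ and $\Phi(v_k)\le(1-\lambda_r)\Phi(v_{k-1})+\Phi(u_k)$. Induction on $k$ finishes the proof. ∎

To put the five methods in the form (3.1), set

$$H_k=S_k(S_k^\top\widetilde AB^{-1}\widetilde A^\top S_k)^\dagger S_k^\top,\qquad L_k=B^{-1}\widetilde A^\top H_k,\qquad P_k=L_k\widetilde A,\qquad G=\mathbb EP_k.$$

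For the Kaczmarz methods, let $S_k$ consist of the columns of the identity indexed by the chosen row block $\tau$. Then $L_kv=\widetilde A_\tau^\dagger v_\tau$, because $M^\top(MM^\top)^\dagger=M^\dagger$. For general sketches we take $\mathbb EH_k$ to be finite and $G\ne O$, as is needed for the bounds of [4] to be defined. Write $\lambda_r$ and $\lambda_1$ for the smallest nonzero and the largest eigenvalue of $G$.

The identity $M^\dagger MM^\dagger=M^\dagger$ gives $H_k\widetilde AB^{-1}\widetilde A^\top H_k=H_k$, and hence

$$P_kL_k=L_k,\qquad \|L_kv\|^2=v^\top H_kv. \tag{3.2}$$

So $P_k^2=P_k$. Since $BP_k$ is symmetric, $P_k$ is an orthogonal projector, and its range contains that of $L_k$.

Every method now reads $\tilde x_k=\tilde x_{k-1}+L_k(\tilde b-w_k-\widetilde A\tilde x_{k-1})$, where $w_k=\tilde z_{k-1}$ for REK, $w_k=\tilde z_k$ for RDBK, and $w_k=0$ otherwise. Thus, for any fixed $x_*$,

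$$\tilde x_k-x_*=(I-P_k)(\tilde x_{k-1}-x_*)+L_k(\tilde b-\widetilde Ax_*-w_k). \tag{3.3}$$

This is (3.1). The last term is square integrable by (3.2) when $w_k=0$, and it takes finitely many values for REK and RDBK.

**Theorem 3.2.** *For each of the five methods, any $\tilde x_0\in\mathbb R^n$ and any $k\ge1$,*

$$\|\mathbb Ee_k\|\le\Gamma_k+\sum_{j=1}^k(1-\lambda_r)^{k-j}\|g_j\|,\qquad g_j=\mathbb E\big[L_j(\tilde r-w_j)\big], \tag{3.4}$$

*where*

$$\Gamma_k=(1-\lambda_r)^k\|(e_0)_{\mathcal R(G)}\|+\|(e_0)_{\mathcal N(G)}\|+\big[1-(1-\lambda_1)^k\big]\|d_{\mathcal R(G)}\|.$$

*Proof.* Let $\Pi_0=I$ and $\Pi_k=(I-P_k)\Pi_{k-1}$, so that $\mathbb E\Pi_k=(I-G)^k$. By (3.3) with $x_*=\tilde x_{LS}$, the sequence

$$y_k=\tilde x_k-\tilde x_{LS}+\Pi_kd$$

satisfies (3.1) with $y_0=e_0$ and $u_k=L_k(\tilde r-w_k)$. The vector $y_{k-1}$ depends only on earlier draws, so Lemma 3.1 bounds $\|\mathbb Ey_k\|$. Finally,

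$$\mathbb Ee_k=\mathbb Ey_k+\big[I-(I-G)^k\big]d,$$

and the matrix in brackets vanishes on $\mathcal N(G)$ and has norm $1-(1-\lambda_1)^k$. ∎

## 4. Main results for the four Kaczmarz methods

It remains to identify $G$ and estimate $g_j$.

### 4.1. Convergence of RK and REK

**Theorem 4.1** ([4, Theorems 4.2 and 4.4]). *Let $\tilde x_0\in\mathbb R^n$, $k\ge1$ and $\beta=1-\big(1-\sigma_{\max}^2(\widetilde A)/\|\widetilde A\|_F^2\big)^k$. The RK iterates for (1.5) satisfy*

$$\|\mathbb Ee_k\|\le\alpha^k\|(e_0)_{\mathcal R(\widetilde A^\top)}\|+\|(e_0)_{\mathcal N(\widetilde A)}\|+\beta\|d_{\mathcal R(\widetilde A^\top)}\|. \tag{4.1}$$

*The REK iterates satisfy the same bound with $k\alpha^{k-1}\|\widetilde A^\top\tilde b\|/\|\widetilde A\|_F^2$ added to the right-hand side.*

*Proof.* A nonzero row or column $a$ has $a^\dagger=a^\top/\|a\|^2$ and is drawn with probability $\|a\|^2/\|\widetilde A\|_F^2$. Hence

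$$\mathbb EL_j=\frac{\widetilde A^\top}{\|\widetilde A\|_F^2},\qquad G=\frac{\widetilde A^\top\widetilde A}{\|\widetilde A\|_F^2},\qquad \mathbb EC_j=\frac{\widetilde A\widetilde A^\top}{\|\widetilde A\|_F^2}.$$

So $1-\lambda_r=\alpha$, and $\Gamma_k$ is the right-hand side of (4.1).

For RK, $g_j=\widetilde A^\top\tilde r/\|\widetilde A\|_F^2=0$.

For REK, both $L_j$ and $C_j$ are independent of $\tilde z_{j-1}$. Thus (1.3) gives $\widetilde A^\top\mathbb E\tilde z_j=(I-G)\widetilde A^\top\mathbb E\tilde z_{j-1}$, and

$$g_j=-\frac{\widetilde A^\top\mathbb E\tilde z_{j-1}}{\|\widetilde A\|_F^2}=-(I-G)^{j-1}\frac{\widetilde A^\top\tilde b}{\|\widetilde A\|_F^2}. \tag{4.2}$$

Since $\widetilde A^\top\tilde b\in\mathcal R(G)$, each of the $k$ summands in (3.4) is at most $\alpha^{k-1}\|\widetilde A^\top\tilde b\|/\|\widetilde A\|_F^2$. ∎

### 4.2. Convergence of RBK and RDBK

Let the row partition be a $(p,\alpha_1,\alpha_2)$ paving [9]. This means that the eigenvalues of every $\widetilde A_{\tau_i}\widetilde A_{\tau_i}^\top$ lie in $[\alpha_1,\alpha_2]$, with $\alpha_1>0$. We use only the consequence $\|\widetilde A_{\tau_i}^\dagger\|\le1/\sqrt{\alpha_1}$.

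Let the columns of $V_i$ be an orthonormal basis of $\mathcal R(\widetilde A_{\tau_i}^\top)$, for instance the right singular vectors used in [4]. Put

$$W=\frac{1}{\|\widetilde A\|_F}\big(\|\widetilde A_{\tau_1}\|_FV_1,\dots,\|\widetilde A_{\tau_p}\|_FV_p\big),\qquad \eta=\lambda_{\min}(WW^\top),$$

$$s_i=\tilde x_{LS}-\widetilde A_{\tau_i}^\dagger\tilde b_{\tau_i},\qquad \cos\theta_\gamma=\max_i\cos\angle\big(s_i,\mathcal R(\widetilde A_{\tau_i}^\top)\big),\qquad K=\cos\theta_\gamma\Big(\|\tilde x_{LS}\|+\frac{\|\tilde r\|}{\sqrt{\alpha_1}}\Big).$$

If $s_i=0$, its cosine may be given any value in $[0,1]$.

**Theorem 4.2** ([4, Theorems 4.6 and 4.7]). *Suppose that $W$ has full row rank. For any $\tilde x_0\in\mathbb R^n$ and $k\ge1$, the iterates for (1.5) satisfy*

$$\begin{aligned}
\text{RBK:}\quad&\|\mathbb Ee_k\|\le(1-\eta)^k\|e_0\|+\frac{K+\|d\|}{\eta},\\
\text{RDBK:}\quad&\|\mathbb Ee_k\|\le(1-\eta)^k\|e_0\|+\frac{K+\|d\|+\|\tilde b\|/\sqrt{\alpha_1}}{\eta}.
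\end{aligned}$$

*Proof.* Since $\widetilde A_{\tau_i}^\dagger\widetilde A_{\tau_i}=V_iV_i^\top$, we have $G=WW^\top$. This matrix is nonsingular, so $\lambda_r=\eta\le1$ and (3.4) gives

$$\|\mathbb Ee_k\|\le(1-\eta)^k\|e_0\|+\|d\|+\frac1\eta\max_{j\le k}\|g_j\|. \tag{4.3}$$

For RBK, $g_j$ is a convex combination of the vectors $\widetilde A_{\tau_i}^\dagger\tilde r_{\tau_i}$. We have

$$s_i=(I-V_iV_i^\top)\tilde x_{LS}-\widetilde A_{\tau_i}^\dagger\tilde r_{\tau_i},$$

so $-\widetilde A_{\tau_i}^\dagger\tilde r_{\tau_i}$ is the projection of $s_i$ onto $\mathcal R(\widetilde A_{\tau_i}^\top)$. Its norm is therefore at most $\cos\theta_\gamma\|s_i\|\le K$. Hence $\|g_j\|\le K$.

For RDBK, $\widetilde A^\top\tilde r=0$ gives $C_j\tilde r=0$, and so

$$\tilde z_j-\tilde r=(I-C_j)(\tilde z_{j-1}-\tilde r),\qquad \tilde z_0-\tilde r=\widetilde A\widetilde A^\dagger\tilde b. \tag{4.4}$$

Orthogonal projectors do not increase norms, so $\|g_j\|\le\mathbb E\|\tilde z_j-\tilde r\|/\sqrt{\alpha_1}\le\|\tilde b\|/\sqrt{\alpha_1}$.

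Both bounds now follow from (4.3), because $\|d\|\le\|d\|/\eta$ and $K\ge0$. ∎

**Remark 4.3.** The proof gives more than the statement: $\|d\|$ need not be divided by $\eta$, and $K$ can be deleted from the RDBK bound. In [4], the contributions of the residual and of $\tilde z_j$ are bounded separately. That requires the angle estimate, a semidefinite comparison for the mean column projector, and a norm bound for a concatenation of pseudoinverses. Keeping $\tilde z_j-\tilde r$ together avoids all three.

## 5. Convergence of the sketch-and-project method

**Theorem 5.1** ([4, Theorems 5.2 and 5.4]). *For any $\tilde x_0\in\mathbb R^n$ and $k\ge1$, the sketch-and-project iterates for (1.5) satisfy*

$$\mathbb E\|e_k\|_B^2\le(1-\lambda_r)^k\|(e_0)_{\mathcal R(G)}\|_B^2+\|(e_0)_{\mathcal N(G)}\|_B^2+\frac{r^\top\mathbb E[H_k]r}{\lambda_r}$$

*and*

$$\begin{aligned}
\|\mathbb Ee_k\|_B\le{}&(1-\lambda_r)^k\|(e_0)_{\mathcal R(G)}\|_B+\|(e_0)_{\mathcal N(G)}\|_B\\
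&+\big[1-(1-\lambda_1)^k\big]\|d_{\mathcal R(G)}\|_B+\frac{\|B^{-1}\widetilde A^\top\mathbb E[H_k]\tilde r\|_B}{\lambda_r}.
\end{aligned}$$

*Proof.* For the first bound, apply Lemma 3.1 to (3.3) with $x_*=x_{LS}$. Here $u_j=L_jr$, and $\mathbb E\|u_j\|_B^2=r^\top\mathbb E[H_k]r$ by (3.2). The second bound is (3.4) with $g_j=B^{-1}\widetilde A^\top\mathbb E[H_k]\tilde r$. In both cases the geometric sum is at most $1/\lambda_r$. ∎

All six bounds are now proved.

**Remark 5.2.** The preliminary one-step estimates for RK in [4, Theorem 3.1] also follow from (3.3). With $x_*=x_{LS}$, Pythagoras' theorem gives

$$\mathbb E\|e_k\|^2=\mathbb E\|e_{k-1}\|^2-\mathbb E\langle e_{k-1},Ge_{k-1}\rangle+\mathbb E\|L_kr\|^2.$$

The last term is at most $\|r\|^2/\|\widetilde A\|_F^2$, with equality if $\widetilde A$ has no zero row. The subtracted term is at least $(1-\alpha)\mathbb E\|(e_{k-1})_{\mathcal R(\widetilde A^\top)}\|^2$, and it vanishes if $e_{k-1}\in\mathcal N(\widetilde A)$. This gives the estimates in the three cases of that theorem.

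## 6. Sharper bounds for the extended methods

The REK bound in Theorem 4.1 can rise before it falls, and [4, Section 7] asks how to remove this effect. It suffices to combine two terms before taking norms. Put

$$\varphi_k(t)=(1-t)^k+kt(1-t)^{k-1}.$$

**Corollary 6.1.** *For any $\tilde x_0\in\mathbb R^n$ and $k\ge1$, the REK iterates satisfy*

$$\|\mathbb Ee_k\|\le\alpha^k\|(\tilde x_0)_{\mathcal R(\widetilde A^\top)}\|+\varphi_k(1-\alpha)\|\tilde x_{LS}\|+\|(\tilde x_0)_{\mathcal N(\widetilde A)}+d\|.$$

*The right-hand side is nonincreasing in $k$ and has the same limit as the left-hand side.*

*Proof.* By (4.2) and the normal equations, $g_j=-(I-G)^{j-1}G\tilde x_{LS}$. Take expectations in (3.3) with $x_*=\tilde x_{LS}$ and iterate, as in [3, 4]. This gives

$$\mathbb Ee_k=(I-G)^k\tilde x_0-\varphi_k(G)\tilde x_{LS}+d.$$

The number $\varphi_k(t)$ is the probability of at most one success in $k$ independent trials with success probability $t$. It is therefore nonnegative, nonincreasing in both $k$ and $t$, and tends to zero as $k\to\infty$ for $t>0$. Since $\tilde x_{LS}\in\mathcal R(G)$, all the assertions follow. ∎

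**Corollary 6.2.** *Under the hypotheses of Theorem 4.2, the RDBK iterates satisfy $\limsup_{k\to\infty}\|\mathbb Ee_k\|\le\|d\|$.*

*Proof.* Every nonzero column block has positive probability. Hence $\mathbb EC_j$ has null space $\mathcal N(\widetilde A^\top)$, and its range $\mathcal R(\widetilde A)$ contains $\tilde z_0-\tilde r$. Lemma 3.1, applied to (4.4) with $u_j=0$, gives $\mathbb E\|\tilde z_j-\tilde r\|^2\to0$. So $g_j\to0$ and the sum in (3.4) tends to zero, while $\Gamma_k\to\|d\|$. ∎

**Remark 6.3.** For uniform sampling, the convergence of RDBK to the least squares solution of the system it is given is [10, Theorem 1]. Corollary 6.2 agrees with that result. It shows that the extra term in the RDBK horizon of Theorem 4.2 comes from the estimate and not from the method.

In fact, either block method can have the smaller $\|\mathbb Ee_k\|$. Take

$$A=\widetilde A=\begin{pmatrix}1&0\\0&1\\1&0\end{pmatrix},\qquad b=(t,0,t)^\top,\qquad \tilde b=(0,0,6)^\top,\qquad \tilde x_0=0,$$

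with row blocks $\{1,2\}$ and $\{3\}$ and a single column block. For $k\ge1$, the RBK iterate is $(0,0)^\top$ with probability $2/3$ and $(6,0)^\top$ with probability $1/3$. The RDBK iterate is always $(3,0)^\top$. Since $x_{LS}=(t,0)^\top$, we get $\|\mathbb Ee_k\|=|t-2|$ for RBK and $\|\mathbb Ee_k\|=|t-3|$ for RDBK.

## 7. Concluding remarks

The six bounds of Gan and Wu rest on two properties shared by $\|\mathbb Ev\|$ and $\mathbb E\|v\|^2$. Both are subadditive on orthogonal sums, and on $\mathcal R(G)$ both contract by the factor $1-\lambda_r$ under an independent projection $I-P_k$. The methods differ only in the mean projector $G$ and in the vector added at each step.

Lemma 3.1 and Theorem 3.2 do not use the particular sampling probabilities. They apply unchanged to other independent, identically distributed choices of row and column blocks, provided that $G\neq O$.

## References

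Theorem and lemma numbers for [2, 3, 4, 10] refer to the arXiv versions.

[1] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, *A note on randomized Kaczmarz algorithm for solving doubly-noisy linear systems*, SIAM J. Matrix Anal. Appl., 45 (2024); arXiv:2308.16904.

[2] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, *Where have all the Kaczmarz iterates gone?*, arXiv:2510.08563, 2025.

[3] K. Du, W.-T. Si, and X.-H. Sun, *Randomized extended block Kaczmarz for solving least squares*, arXiv:2001.04179, 2020.

[4] Y. Gan and G. Wu, *On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems*, arXiv:2608.22259, 2026.

[5] G. Goldshlager, J. Hu, and L. Lin, *Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing*, arXiv:2502.00882, 2025.

[6] R. M. Gower and P. Richtárik, *Randomized iterative methods for linear systems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1660–1690.

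[7] N. Loizou and P. Richtárik, *Convergence analysis of inexact randomized iterative methods*, arXiv:1903.07971, 2019.

[8] D. Needell, *Randomized Kaczmarz solver for noisy linear systems*, BIT, 50 (2010), pp. 395–403.

[9] D. Needell and J. A. Tropp, *Paved with good intentions: Analysis of a randomized block Kaczmarz method*, Linear Algebra Appl., 441 (2014), pp. 199–221.

[10] D. Needell, R. Zhao, and A. Zouzias, *Randomized block Kaczmarz method with projection for solving least squares*, Linear Algebra Appl., 484 (2015), pp. 322–343; arXiv:1403.4192.

[11] P. Richtárik and M. Takáč, *Stochastic reformulations of linear systems: Algorithms and convergence theory*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 487–524.

[12] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

[13] A. Zouzias and N. M. Freris, *Randomized extended Kaczmarz for solving least squares*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 773–793.
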